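\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\X{\mathbb X}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Sharp uniform lower bounds for the survival probability of products of positive random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf\small Abstract}

C. Pham proved, under moment, irreducibility and positivity hypotheses, that for a centred product of i.i.d. non-negative $d\times d$ matrices the process $a+\log|g_k\cdots g_1x|$ stays positive up to time $n$ with probability equivalent to $c/\sqrt n$. We determine how small the survival probability can be at a given time $n$, when the law ranges over all those which satisfy these hypotheses and are carried by matrices of norm at most $4$. For the process $a+\log|g_k\cdots g_1|$ with $a>0$ fixed, the infimum is of order $1/\sqrt n$ if $d=1$, of order $(\log n)/n$ for each fixed $d\ge2$, and of order $1/n$ if $d$ is unrestricted. For fixed $d\ge 3$, the order $(\log n)/n$ is attained with all the constants in the hypotheses independent of $n$. The lower bounds $(\log n)/n$ and $1/n$ need only a non-negative Lyapunov exponent and a bound on the fourth, respectively second, moment of $\log^+|g_1|$.

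\section{Introduction}

A centred real random walk with bounded steps stays above a fixed negative level up to time $n$ with probability at least $c/\sqrt n$, where $c$ depends only on the level and on the bound on the steps. For products of random matrices, the rate $1/\sqrt n$ is known as an asymptotic statement. Following the method of Denisov and Wachtel \cite{DW}, it was obtained by Grama, Le Page and Peign\'e \cite{GLP} for invertible matrices, by Pham \cite{Pham} for non-negative matrices, and by Grama, Lauvergnat and Le Page \cite{GLL} for Markov walks with a spectral gap. For non-negative matrices, Peign\'e and Pham \cite{PP} and Grama and Xiao \cite{GX} then weakened the moment condition and proved local theorems; Theorem 2.5 of \cite{GX} also gives a polynomial error term. In these works the constants depend on the law, in particular through the spectral gap of its transfer operator. We ask which lower bound at time $n$ follows from the hypotheses alone, and we find its exact order. As soon as $d\geq 2$, this order is not $1/\sqrt n$.

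Let $|x|=\sum_i|x_i|$ on $\R^d$, let $\mathcal C$ be the cone of non-negative vectors, and let $\X=\{x\in\mathcal C:|x|=1\}$. For a non-negative matrix $g$, write $|g|$ for its largest column sum and $v(g)$ for its smallest one, and put $N(g)=\max(|g|,1/v(g))$. The norm $|\cdot|$ is submultiplicative. We write $S$ for the set of non-negative matrices with $v(g)>0$, and $\mathring S$ for the set of matrices with positive entries.

Let $(g_k)_{k\ge1}$ be i.i.d. non-negative $d\times d$ matrices with law $\mu$. For $0\le m\le k$, set
$$
L_{m,k}=g_k\cdots g_{m+1},\qquad Z(m,k)=\log|L_{m,k}|,\qquad \xi_k=\log^+|g_k|,
$$
with $L_{m,m}=I$, and abbreviate $L_k=L_{0,k}$, $Z_k=Z(0,k)$, $\xi=\xi_1$. When $\E\xi<\infty$, the upper Lyapunov exponent is $\gamma_\mu=\lim_k\E Z_k/k=\inf_k\E Z_k/k$. It is also the almost sure limit of $Z_k/k$, see \cite{FK}.

For $x\in\X$ and $a\ge0$, let $S_k=a+\log|L_kx|$. We consider the exit times
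$$
\tau=\min\{k\ge1:S_k\le0\},\qquad T_a=\min\{k\ge1:a+Z_k\le0\},
$$
and write $\P_{x,a}$, $\E_{x,a}$ when $\tau$ or $S_k$ is involved. Put $b(x,a)=a+\log\min_ix_i$. Since $(\min_ix_i)|L_k|\le|L_kx|\le|L_k|$, we have
\begin{equation}\label{compare}
T_{b(x,a)}\le\tau\le T_a\qquad\mbox{whenever } b(x,a)>0 .
\end{equation}
The right-hand inequality holds for every $x\in\X$.

The assumptions of \cite{Pham} on a law $\mu$ on $S$ are the following.

\medskip
\noindent{\bf HYPOTHESES}

\noindent{\bf P1} {\it $\int N(g)^{\delta_0}\mu(dg)<\infty$ for some $\delta_0>0$.}

\noindent{\bf P2} {\it No affine subspace meets $\mathcal C$ in a bounded set which contains a non-zero vector and is invariant under the support of $\mu$.}

\noindent{\bf P3} {\it $\mu^{*n_0}(\mathring S)>0$ for some $n_0\ge1$.}

\noindent{\bf P4} {\it $\gamma_\mu=0$.}

\noindent{\bf P5} {\it $\mu\{g:v(g)\ge e^\delta\}>0$ for some $\delta>0$.}
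\medskip

Under P1--P5, Proposition 1.1 and Theorem 1.2 of \cite{Pham} state that the limit $V(x,a)=\lim_n\E_{x,a}[S_n;\tau>n]$ exists and is positive, and that for some $\sigma>0$,
\begin{equation}\label{pham}
\P_{x,a}(\tau>n)\sim\frac{2V(x,a)}{\sigma\sqrt{2\pi n}}\qquad\mbox{as } n\to\infty .
\end{equation}

Our first result involves neither the dimension nor any irreducibility or contraction property.

\begin{prop}\label{universal}
Assume that $\E\xi^2<\infty$ and $\gamma_\mu\ge0$. Let $a>0$ and $\kappa_a=\E(1+\xi/a)^2$. For every $n\ge1$,
$$
\E[T_a\wedge n]\ge\sqrt{\frac n{\kappa_a}}\qquad\mbox{and}\qquad
\P(T_a>n)\,\E[T_a\wedge n]\ge\frac1{5\kappa_a}.
$$
In particular, $\P(T_a>n)\ge1/(5\kappa_an)$.
\end{prop}

Thus the rate $1/\sqrt n$ is a uniform lower bound in the Ces\`aro sense. Together with (\ref{compare}) and (\ref{pham}), this gives an explicit bound on the constant of \cite{Pham}: under P1--P5, if $b=b(x,a)>0$, then
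$$
\frac{2V(x,a)}{\sigma\sqrt{2\pi}}\ge\frac1{2\sqrt{\kappa_b}} .
$$
At a single time $n$, the proposition only gives the order $1/n$. Our main theorem gains a logarithm in each fixed dimension.

\begin{theo}\label{lower}
For every $d\ge1$, $a>0$ and $B>0$, there is $c=c(d,a,B)>0$ with the following property. If $\mu$ is a law on non-negative $d\times d$ matrices with $\E\xi^4\le B$ and $\gamma_\mu\ge0$, then
$$
\P(T_a>n)\ge c\,\frac{\log n}{n}\qquad\mbox{for every } n\ge1 .
$$
\end{theo}

Under P1 we may take $B=24\delta_0^{-4}\int N(g)^{\delta_0}\mu(dg)$. Neither of the two bounds can be improved, even under P1--P5 and for bounded matrices.

\begin{theo}\label{examples}
For every $a>0$, there are constants $C_a$ and $n_a$ such that the following holds for $n\ge n_a$.
\begin{enumerate}
\item For every $d\ge2$, there is a law $\mu$ carried by at most five matrices of $\mathring S$, satisfying P1--P5 and $|g|\le4$ a.s., such that
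$$\P(T_a>n)\le C_a\frac{\log n}n .$$
If $d\ge3$, we may also require that $N(g)\le6$ a.s. and $\mu\{v(g)\ge3/2\}\ge1/10$.
\item For every $d\ge n$, there is a law $\mu$ carried by two matrices of $\mathring S$, satisfying P1--P5, $|g|\le 4$ and $N(g)\le6$ a.s., such that $\P(T_a>n)\le C_a/n$.
\end{enumerate}
The same bounds hold for $\P_{x,a}(\tau>n)$, for every $x\in\X$.
\end{theo}

These laws depend on $n$, as they must by (\ref{pham}), and their smallest entries are not bounded below uniformly in $n$. However, in the first assertion with $d\ge3$, none of the quantities which appear in P1, P3 and P5 degenerates. Prescribing all these quantities therefore does not give a uniform lower bound of order $1/\sqrt n$.

We now collect the three regimes. Let $\mathcal M_d$ be the set of laws in dimension $d$ which satisfy P1--P5 and $|g|\le4$ a.s., and let
$$
p_d^*(n)=\inf_{\mu\in\mathcal M_d}\P(T_a>n).
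$$

\begin{theo}\label{regimes}
Fix $a>0$. As $n\to\infty$,
$$
p_1^*(n)\asymp\frac1{\sqrt n},\qquad
p_d^*(n)\asymp\frac{\log n}n\quad\mbox{for each fixed } d\ge2,\qquad
\inf_{d\ge1}p_d^*(n)\asymp\frac1n .
$$
For fixed $d$, the same estimates hold with $\P_{x,a}(\tau>n)$ in place of $\P(T_a>n)$, for each fixed $x\in\X$ with $b(x,a)>0$. For fixed $d\ge3$, and for the infimum over $d$, they also hold if we add the constraint $N(g)\le6$ a.s.
\end{theo}

If $b(x,a)<0$, there is no uniform lower bound at all; see Section 5. We do not determine the order when $d=2$ and $N(g)$, rather than $|g|$, is bounded.

Several ingredients of the proofs are borrowed. Counting records to relate persistence to an expected maximum goes back to Molchan \cite{Mol}, and was developed for stationary increments by Aurzada, Guillotin-Plantard and P\`ene \cite{AGP}. Record times of subadditive cocycles are used by Karlsson and Margulis \cite{KM}. The greedy partition in Section 3.3 is the one in Steele's proof of the subadditive ergodic theorem \cite{Steele}, and the repetition of loops is a probabilistic form of the pumping lemma for finite automata. Proposition \ref{universal} implies $\E\sqrt{T_a}=\infty$, which for real random walks is a classical consequence of the inequalities of Burkholder and Gundy \cite{BG}. We know of no earlier form of Theorems \ref{lower} and \ref{examples}.

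Section 2 contains the proof of Proposition \ref{universal}, and Section 3 that of Theorem \ref{lower}. In Section 4 we construct the examples and prove Theorems \ref{examples} and \ref{regimes}. Section 5 shows how to perturb the examples so that P1--P5 hold. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $n$ or $\mu$.

\section{Subadditivity and the proof of Proposition \ref{universal}}

This section uses only the independence of the $g_k$ and the inequality
$$Z(m,k)\le Z(m,j)+Z(j,k),\qquad m\le j\le k.$$

\subsection{A Wald inequality}

\begin{lem}\label{wald}
Assume that $\E\xi<\infty$ and $\gamma_\mu\ge0$. For every bounded stopping time $T$, we have $\E Z_T\ge\gamma_\mu\E T$.
\end{lem}

\noindent{\bf Proof.} Let $f(k)=\E Z_k$, which is finite, and suppose that $T\le n$. For $M>n$, the inequality $Z_M\le Z_T+Z(T,M)$ gives
$$\E Z_T\ge\E[f(M)-f(M-T)].$$
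For each $t\le n$, we have
$$
\frac1J\sum_{M=n+1}^{n+J}\bigl(f(M)-f(M-t)\bigr)=\frac1J\sum_{j=0}^{t-1}\bigl(f(n+J-j)-f(n-j)\bigr),
$$
and the right-hand side tends to $\gamma_\mu t$ as $J\to\infty$. Averaging over $M$ proves the lemma. \qed

\subsection{Proof of Proposition \ref{universal}}

Write $u_n=\E[T_a\wedge n]\ge1$ and $\kappa=\kappa_a$. Fix $M\ge1$ and put $F=\E\max_{0\le m\le M}Z(m,M)$. Define
$$\rho_0=0,\qquad\rho_{j+1}=\min\{k>\rho_j:Z(\rho_j,k)\le-a\}.$$
Given $\rho_j<\infty$ and the past, $\rho_{j+1}-\rho_j$ has the law of $T_a$.

\medskip
{\bf (1)} {\it A lower bound for $F$.} Let $R$ be the number of $j\ge1$ with $\rho_j\le M$. Then $Z_M\le-aR+\max_mZ(m,M)$. Since $\E Z_M\ge0$, we get $a\E R\le F$. Moreover,
$$M\le\sum_{j\ge0}{\bf 1}_{[\rho_j\le M]}\bigl((\rho_{j+1}-\rho_j)\wedge M\bigr).$$
Taking expectations, we obtain
\begin{equation}\label{renewal}
M\le(1+\E R)u_M\le(1+F/a)u_M .
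\end{equation}

{\bf (2)} {\it An upper bound for $F$.} We have $\max_mZ(m,M)=\sum_{m=0}^{M-1}\delta_m$, where
$$\delta_m=\Bigl(Z(m,M)-\max_{m<j\le M}Z(j,M)\Bigr)^+\le\xi_{m+1}.$$
If $\delta_m>0$, then for every $j\in(m,M]$,
$$0<Z(m,M)-Z(j,M)\le Z(m,j)\le\xi_{m+1}+Z(m+1,j).$$
Conditioning on $\xi_{m+1}$ and summing over $m$, we find
$$F\le\int_{(0,\infty)} y\,\E[T_y\wedge M]\,\P(\xi\in dy).$$
Since $T_y\le\rho_{\lceil y/a\rceil}$, we have $\E[T_y\wedge M]\le\lceil y/a\rceil u_M$. Hence $F\le u_M\E\bigl[\xi\lceil\xi/a\rceil\bigr]$. As $1+t\lceil t\rceil\le(1+t)^2$ for $t\ge0$, inequality (\ref{renewal}) gives $M\le\kappa u_M^2$. This is the first assertion.

\medskip
{\bf (3)} Let $M=\lceil4\kappa u_n^2\rceil\le5\kappa u_n^2$. We have $u_M\le u_n+M\P(T_a>n)$ and $u_n\le\frac12\sqrt{M/\kappa}$. Therefore
$$
\P(T_a>n)\ge\frac{\sqrt{M/\kappa}-u_n}{M}\ge\frac1{2\sqrt{\kappa M}}\ge\frac1{5\kappa u_n}.
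$$
\qed

\section{Pumping argument and proof of Theorem \ref{lower}}

By Lemma \ref{wald}, the rare trajectories which survive must be high enough to compensate for the loss $a$ of all the others. We show that, in a fixed dimension, their mean height is $O(n/\log n)$ unless survival is already likely enough. In this section $T=T_a$, the constants depend only on $d$, $a$ and $B$, and $n$ is larger than such a constant. Smaller values of $n$ then follow by monotonicity.

\subsection{Blocks and paths}

Set
$$
q=\lceil\log n\rceil,\quad G=\lceil n/q\rceil,\quad M=qG\ge n,\quad K=1+B^{1/4},\quad\Delta=KG,\quad p=\P(T>M).
$$
It is enough to prove that $p\ge c/G$. We may therefore assume that
\begin{equation}\label{small}
p\le1/G .
\end{equation}

The $k$-th block consists of the matrices $g_j$ with $(k-1)G<j\le kG$. We call it {\it regular} if the corresponding $\xi_j$ have sum at most $\Delta$. For $i,j\in\{1,\dots,d\}$, put
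$$w_k(i,j)=\Delta^{-1}\log L_{(k-1)G,kG}(j,i)$$
if the block is regular, and $w_k(i,j)=-\infty$ otherwise. The arrays $w_k$ are i.i.d., with entries in $[-\infty,1]$.

A {\it path} of length $\ell$ starting at time $k$ is a sequence $(i_0,\dots,i_\ell)$ of vertices in $\{1,\dots,d\}$. Its {\it heights} are $h_0=0$ and $h_t=\sum_{s=1}^tw_{k+s}(i_{s-1},i_s)$. They increase by at most $1$ at each step. A path starting at time $0$ satisfies $Z_{tG}\ge\Delta h_t$, because the matrices are non-negative. If $h_t>-\infty$, the $t$-th block is regular, and consequently
\begin{equation}\label{inside}
Z_j\ge\Delta(h_t-1)\qquad\mbox{for }(t-1)G\le j\le tG .
\end{equation}

A path is {\it non-negative} if all its heights are non-negative. An {\it ascending loop} at $i$ is a non-negative path with $i_0=i_\ell=i$ and $h_\ell\ge d+1$. For a given starting time, we define
\begin{itemize}
\item $\alpha_i(\ell)$, the probability that there is an ascending loop at $i$ of length $\ell$;
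\item $\beta_i(r)$, the probability that there is a non-negative path of length $r$ with $i_0=i$.
\end{itemize}
Note that $\beta_i(0)=1$. For $0\le k<q$, let $E_k^i$ be the event that $T>kG$ and that some path of length $k$ starting at time $0$ ends at $i$ with height at least $2$. This event depends only on the first $k$ blocks.

We need two lemmas, whose proofs are given in Sections 3.3 and 3.4.

\begin{lem}\label{pump}
Assume (\ref{small}). For every $i$, $\ell\ge1$ and $r\ge0$ with $\ell+r\le2q$,
$$\alpha_i(\ell)\beta_i(r)\le Ce^{-(\ell+r)/20}.$$
\end{lem}

\begin{lem}\label{second}
Assume (\ref{small}). For every $i$ and $1\le\ell\le q$,
$$\sum_{k<q}\P(E_k^i)\,\alpha_i(\ell)\,\beta_i(q)\le C\ell\,p .$$
\end{lem}

\subsection{Proof of Theorem \ref{lower}}

{\bf (1)} Lemma \ref{wald}, applied to $T\wedge2M$, and the bound $p\le1/2$ give
\begin{equation}\label{balance}
a/2\le a\,\P(T\le2M)\le\E[Z_{2M}^+;T>2M].
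\end{equation}
Let $\mathcal R$ be the event that the first $2q$ blocks are regular. Since $\E\xi\le K-1$, Markov's inequality for the fourth moment of a centred sum gives $\P(\mathcal R^c)\le Cq/G^2$. By H\"older's inequality,
$$
\E[Z_{2M}^+;\mathcal R^c]\le2MK\,(Cq/G^2)^{3/4}\le a/4
$$
for large $n$.

Let $W$ be the largest final height of a path of length $2q$ starting at time $0$. A column sum of $L_{2M}$ is a sum over $d^{2q}$ paths. On $\mathcal R$ we thus have $Z_{2M}\le\Delta W+2q\log d\le\Delta(W+1)$. Hence (\ref{balance}) yields
\begin{equation}\label{reduction}
a/4\le\Delta\,\E[W^++1;T>2M].
\end{equation}
For an integer $z\ge d+1$, put $t_z=3+3d(z+1)$. We will show that
\begin{equation}\label{tail}
\P(T>2M,\ W\ge t_z)\le Cp\,e^{-z/40}.
\end{equation}
Summing over $z$ then bounds the expectation in (\ref{reduction}) by $Cp$. This gives $p\ge c/G$, as required.

\medskip
{\bf (2)} Suppose that $T>2M$, and take a path with $h_{2q}\ge t_z$. Call $k$ a {\it future minimum} if $h_t\ge h_k$ for all $t\in[k,2q]$. The first future minimum has height at most $0$, and the last one has height $h_{2q}$. From one future minimum $k$ to the next, the height increases by at most $h_{k+1}-h_k\le1$. Therefore each of the intervals
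$$[\,2+j(z+1),\,3+j(z+1)\,],\qquad 0\le j\le3d,$$
contains the height of a future minimum. Among these $3d+1$ times, there are four, say $k_0<k_1<k_2<k_3$, at which the path visits the same vertex $i$.

Each of the three pieces between these times is an ascending loop at $i$. It gains height at least $z$, so its length is at least $z$. The part of the path which follows any $k_j$ is a non-negative path, and $h_{k_0}\ge2$.

\medskip
{\bf (3)} Suppose that $k_2\ge q$. Then $T>M$, and at a time $k_2\ge q$ there starts an ascending loop of some length $\ell\ge z$, followed by a non-negative path of length $r=2q-k_2-\ell$. The event $[T>M]$ depends only on the first $q$ blocks. By independence and Lemma \ref{pump}, this case has probability at most
$$
p\sum_i\ \sum_{\ell\ge z,\ r\ge0,\ \ell+r\le q}\alpha_i(\ell)\beta_i(r)\le Cp\,e^{-z/20}.
$$

{\bf (4)} Suppose that $k_2<q$. Then $E_{k_0}^i$ occurs. It is followed by two ascending loops, of lengths $\ell,\ell'\in[z,q]$, and then by a non-negative path of length $q$. These four events involve disjoint sets of blocks, so this case has probability at most
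$$
\sum_i\ \sum_{z\le\ell,\ell'\le q}\ \sum_{k<q}\P(E_k^i)\,\alpha_i(\ell)\,\alpha_i(\ell')\,\beta_i(q).
$$
The summand is symmetric in $\ell$ and $\ell'$. We apply Lemma \ref{pump} with $r=0$ to the longer loop, and Lemma \ref{second} to the shorter one. The sum is then at most
$$
Cp\sum_{\ell'\ge z}e^{-\ell'/20}\sum_{\ell\le\ell'}\ell\le Cp\,e^{-z/40}.
$$
This proves (\ref{tail}), and the theorem. \qed

\subsection{Proof of Lemma \ref{pump}}

{\bf (1)} We first show that, for $1\le\ell\le2q$,
\begin{equation}\label{plateau}
\P\bigl(Z_j\ge\Delta\mbox{ for all }j\in[\ell G,\ell G+M]\bigr)\le e^{-q/3}.
\end{equation}
Call an integer $m\ge0$ {\it persistent} if $Z(m,j)>-a$ for all $j\in(m,m+M]$. This has probability $p$. Starting from $0$, we move from a persistent $m$ to $m+1$, and from any other $m$ to the first $j>m$ with $Z(m,j)\le-a$. Each move has length at most $M$, so we visit some $j\in[\ell G,\ell G+M]$. At the first such visit, subadditivity gives
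$$Z_j\le\sum_{m<\ell G}\xi_{m+1}{\bf 1}_{[m\ {\rm persistent}]}.$$
By the Cauchy--Schwarz inequality, the right-hand side has mean at most $\ell GK\sqrt p$. By Markov's inequality and (\ref{small}), the probability in (\ref{plateau}) is at most $2q/\sqrt G$. This is smaller than $e^{-q/3}$ for large $n$.

\medskip
{\bf (2)} We may assume that $\ell\ge d+1$, since otherwise $\alpha_i(\ell)=0$. Decompose a path of length $r$ from $i$ as follows. Follow it until its last visit to $i$, take one step, follow it until its last visit to the new vertex, and so on. We obtain $\nu\le d$ closed paths, possibly of length zero, based at distinct vertices and joined by $\nu-1$ single steps. The {\it type} of the path is the list of these base vertices and of the lengths of the closed paths. There are at most $d^{d+1}(r+1)^d$ types.

Fix a type. Let $\varpi$ be the probability that there is an ascending loop at $i$ of length $\ell$, followed by a non-negative path of this type. It suffices to prove that
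\begin{equation}\label{type}
\varpi\le e^{-(\ell+r)/18}.
\end{equation}

{\bf (3)} Let $m=1+\lceil2q/(\ell+r)\rceil$, so that $m\le6q/(\ell+r)$. Take $m$ independent copies of a sequence of $\ell+r$ blocks. We build a new sequence by writing, in this order:
\begin{itemize}
\item the $m$ segments reserved for the ascending loops;
\item the $m$ segments reserved for the first closed path, then the first joining block of the first copy;
\item the $m$ segments reserved for the second closed path, then the second joining block of the first copy;
\end{itemize}
and so on. The joining blocks of the other copies are discarded. This rearrangement depends only on $\ell$ and on the type. The new sequence therefore consists of i.i.d. matrices with law $\mu$.

With probability $\varpi^m$, each copy contains a path as in step (2). The pieces of these paths then fit together into a path for the new sequence. After its first $\ell$ steps, this path has at least
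$$(m-1)(\ell+r-\nu+1)\ge(m-1)(\ell+r)/2\ge q$$
further steps. Here we used that $\ell+r-\nu+1\ge\ell>\nu-1$.

We claim that all its heights from time $\ell$ on are at least $d+1$. This is clear during the $m$ ascending loops. At any later time, the height is obtained as follows. For each copy, take the height of its own path at the last point used so far, which is at least $d+1$. Add these $m$ numbers, and subtract the weights of the discarded joining steps which they include. There are at most $(m-1)(d-1)$ such steps, each of weight at most $1$. The height is thus at least $m(d+1)-(m-1)(d-1)\ge d+1$.

Since $d+1\ge2$, inequality (\ref{inside}) shows that the event in (\ref{plateau}) occurs for the new sequence. Hence $\varpi^m\le e^{-q/3}$, which gives (\ref{type}). \qed

\subsection{Proof of Lemma \ref{second}}

Fix $i$ and $\ell$. Let $F_k$ be the event that an ascending loop at $i$ of length $\ell$ starts at time $k$ and is followed by a non-negative path of length $q$ from $i$. It depends only on the blocks after the $k$-th one, and $\P(F_k)=\alpha_i(\ell)\beta_i(q)$. Set
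$$Y=\sum_{k<q}{\bf 1}_{E_k^i\cap F_k}.$$
The sum to be bounded is $\E Y$.

On $E_k^i\cap F_k$, we have $T>kG$, and there is a path starting at time $0$ whose heights are at least $2$ from time $k$ to time $k+\ell+q$. By (\ref{inside}), this implies $T>M$. Hence $\P(Y>0)\le p$.

Let $k<k'<q$. If $k'-k<\ell$, we use the bound
$$\P(E_k^i\cap F_k\cap F_{k'})\le\P(E_k^i)\P(F_0).$$
If $k'-k=\ell+r$ with $r\ge0$, then $F_k$ implies that the blocks $k+1,\dots,k'$ carry an ascending loop of length $\ell$ followed by a non-negative path of length $r$. By independence,
$$\P(E_k^i\cap F_k\cap F_{k'})\le\P(E_k^i)\,\alpha_i(\ell)\beta_i(r)\,\P(F_0).$$
By Lemma \ref{pump}, the sum of $\alpha_i(\ell)\beta_i(r)$ over these values of $r$ is at most $C$. It follows that $\E Y^2\le(2\ell+C)\E Y$. Finally, $(\E Y)^2\le\E Y^2\,\P(Y>0)$ gives $\E Y\le(2\ell+C)p$. \qed

\section{Examples and proof of Theorems \ref{examples} and \ref{regimes}}

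We first construct laws with zero entries and a non-negative exponent. The next lemma, proved in Section 5, turns them into laws satisfying P1--P5.

\begin{lem}\label{perturb}
Let $\mu_0$ be a finitely supported law on non-negative $d\times d$ matrices such that $|g|\le3$ a.s., $\mu_0\{v(g)\ge2\}>0$ and $\gamma_{\mu_0}\ge0$. Let $a>0$ and $n\ge1$, and assume that $\P_{\mu_0}(T_{a+1}>n)\le1/(12\sqrt n)$. Then there is a map $g\mapsto\tilde g$ from the support of $\mu_0$ to $\mathring S$, with $|\tilde g|\le4$ and $v(\tilde g)\ge\frac34v(g)$, such that the image $\mu$ of $\mu_0$ satisfies P1--P5 and
$$\P_\mu(T_a>n)\le\P_{\mu_0}(T_{a+1}>n).$$
\end{lem}

The sign of the exponent will be checked as follows. Let ${\bf 1}$ be the vector with all coordinates equal to $1$, and let $e$ be a basis vector. Suppose that $\mu_0$ gives mass $\eta>0$ to $H=2e{\bf 1}^T$, and let $\theta$ be the first $k$ with $g_k=H$. At the successive occurrences of $H$, the vector $L_ke$ is a multiple of $e$. The logarithm of its norm is then a random walk, with steps distributed as $\log(2|L_{\theta-1}e|)$. By the law of large numbers,
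\begin{equation}\label{sign}
\E\log|L_{\theta-1}e|\ge0\quad\Longrightarrow\quad\gamma_{\mu_0}\ge0 .
\end{equation}

An example in dimension $d_0$ also gives one in every dimension $d>d_0$. Let $\iota:\R^{d_0}\to\R^d$ be the inclusion and define $\phi:\R^d\to\R^{d_0}$ by $\phi e_i=e_{\min(i,d_0)}$. The map $g\mapsto\iota g\phi$ is multiplicative and preserves $|g|$ and $v(g)$.

\subsection{Proof of Theorem \ref{examples}}

Put $a'=a+1$. The last statement of the theorem follows from $\tau\le T_a$.

\medskip
{\bf (1)} {\it Dimension $d\ge3$.} It is enough to treat $d=3$. Consider the matrices
$$
U_\zeta=\begin{pmatrix}2&0&0\\0&1&0\\0&\zeta&\zeta\end{pmatrix},\quad
D=\begin{pmatrix}0&0&0\\0&1&0\\1&0&1\end{pmatrix},\quad
R=\begin{pmatrix}0&1/2&0\\0&1/2&0\\1&0&1\end{pmatrix},\quad
H=\begin{pmatrix}0&0&0\\2&2&2\\0&0&0\end{pmatrix}.
$$
The second coordinate serves as a reserve. The matrix $R$ moves half of it to the first coordinate, where it grows exponentially. This growth is usually lost, because the next $D$ or $R$ sends it to the third coordinate, where it decays. It is kept only if the rare matrix $H$ comes in time.

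Let $\zeta$ equal $2$ with probability $1/8$ and $1/4$ with probability $7/8$, so that $\E\zeta<1/2$. For $0<r\le1/6$, let $\mu'$ be the law of a matrix equal to $U_\zeta$, $D$ and $R$ with respective probabilities $1-r$, $3r/4$ and $r/4$. Set
$$\eta=2r^2,\qquad\mu_0=(1-\eta)\mu'+\eta\delta_H .$$
All column sums lie in $[1/4,3]$. Moreover $v(U_2)=v(H)=2$, and $\mu_0(U_2)\ge1/10$ for small $r$.

We check that $\gamma_{\mu_0}\ge0$ for small $r$, using (\ref{sign}) with $e=e_2$. Let $\nu$ be the number of occurrences of $R$ before time $\theta$. If the word $g_1,\dots,g_{\theta-1}$ ends with $R$ followed by exactly $k$ matrices $U_\zeta$, put $X=k$; if it has no such ending, put $X=0$. The first two coordinates of $L_{\theta-1}e_2$ show that $|L_{\theta-1}e_2|\ge2^{X-\nu}$. On the one hand,
$$\E\nu\le\frac r{4\eta}=\frac1{8r}.$$
On the other hand, the law of this word is invariant under reversal. With $u=(1-\eta)(1-r)$, we therefore have
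$$
\E X=\frac{(1-\eta)r}4\sum_{k\ge0}ku^k=\frac{(1-\eta)\,r\,u}{4(1-u)^2}\sim\frac1{4r}\qquad\mbox{as } r\to0 .
$$
Hence $\E(X-\nu)>0$ for small $r$.

Let $T'$ be the exit time $T_{a'}$ for a sequence $(g'_k)$ with law $\mu'$. The following lemma is proved in Section 4.2.

\begin{lem}\label{decay}
There are absolute constants $c_0,C_0>0$ such that, for $0<r\le1/6$ and $k\ge0$,
$$\P(T'>k)\le C_0\,e^{a'-c_0rk}.$$
\end{lem}

In particular $\E T'\le C_a/r$. We obtain a sequence with law $\mu_0$ by replacing each $g'_k$ by $H$, independently, with probability $\eta$. If $T'\le n$ and no replacement occurs up to time $T'$, then $T_{a'}\le n$. Therefore
$$
\P_{\mu_0}(T_{a'}>n)\le\P(T'>n)+\eta\,\E T'\le C_a\bigl(e^{-c_0rn}+r\bigr).
$$
We choose $r=(\log n)/(c_0n)$, which makes the right-hand side at most $C_a(\log n)/n$. Lemma \ref{perturb} applies for large $n$. The resulting law satisfies $v(g)\ge3/16$, hence $N(g)\le6$, and $\mu\{v(g)\ge3/2\}\ge1/10$.

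\medskip
{\bf (2)} {\it Dimension $2$.} Replace each of the five matrices above by its upper left $2\times2$ block. The norms of the products do not increase, so the bound on $\P_{\mu_0}(T_{a'}>n)$ remains valid. The proof that $\gamma_{\mu_0}\ge0$ used only the first two coordinates, and we still have $v(H)=2$. Lemma \ref{perturb} applies again.

\medskip
{\bf (3)} {\it Dimension $d\ge n$.} Let $m=\lfloor n/2\rfloor$. It is enough to work in dimension $2m$. With indices taken modulo $2m$, define
$$
Ue_i=2e^{-a'/(2m)}e_{i+1}\quad(1\le i\le m),\qquad
Ue_i=\tfrac12e^{-a'/(2m)}e_{i+1}\quad(m<i\le2m).
$$
Let $H=2e_1{\bf 1}^T$, $\eta=3a'/m^2$ and $\mu_0=(1-\eta)\delta_U+\eta\delta_H$. For large $n$, all column sums lie in $[1/4,2]$ and $2m\eta\le1/2$. Since $U^{2m}=e^{-a'}I$,
$$\P_{\mu_0}(T_{a'}>n)\le2m\eta=6a'/m .$$

We have $\log|U^ke_1|={\rm dist}(k,2m\mathbb Z)\log2-a'k/(2m)$. The geometric variable $\theta-1$ has mean at most $1/\eta$. It falls in each residue class modulo $2m$ with probability at least $(1-\eta)^{2m}/(2m)\ge1/(4m)$. The sum of ${\rm dist}(k,2m\mathbb Z)$ over one period is $m^2$. Consequently,
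$$
\E\log|L_{\theta-1}e_1|\ge\frac{m\log2}4-\frac{a'}{2m\eta}=m\Bigl(\frac{\log2}4-\frac16\Bigr)>0 .
$$
By (\ref{sign}), $\gamma_{\mu_0}\ge0$, and we conclude with Lemma \ref{perturb}. \qed

\subsection{Proof of Lemma \ref{decay}}

In this proof the products $L_j$ are formed from the sequence $(g'_k)$. Let $s_1<s_2<\cdots$ be the times at which $D$ or $R$ occurs, and let $s_0=0$. Put $X_i=s_{i+1}-s_i-1$. For $i\ge1$, put $\epsilon_i=1$ if $g'_{s_i}=R$ and $\epsilon_i=-1$ otherwise; put $\epsilon_0=1$. Let $\nu_i$ be the number of occurrences of $R$ up to time $s_i$, and let $\mathcal G$ be the $\sigma$-field generated by all the $X_i$ and $\epsilon_i$.

\medskip
{\bf (1)} Let $y(j)$ be the vector obtained from $L_j{\bf 1}$ when each $U_\zeta$ is replaced by $U_{1/2}$. We have $|L_j|\le|L_j{\bf 1}|$, the norm is linear on $\mathcal C$, and $\E U_\zeta\le U_{1/2}$ entrywise. Hence
\begin{equation}\label{condmean}
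\E\bigl[\,|L_j|\ \big|\ \mathcal G\,\bigr]\le|y(j)| .
\end{equation}

At time $s_{i+1}-1$, the second coordinate of $y$ is $2^{-\nu_i}$. Set $t_i=2^{\nu_i}|y(s_{i+1}-1)|$ and $t_{-1}=1$. For $y\in\mathcal C$ and an integer $X\ge0$,
$$|U_{1/2}^Xy|\le2^Xy_1+2y_2+2^{-X}y_3 .$$
Both $D$ and $R$ preserve the norm on $\mathcal C$. The matrix $D$ empties the first coordinate, and $R$ halves the second one. It follows that, for all $i\ge0$,
$$t_i\le2^{Y_i}t_{i-1}+2,\qquad\mbox{where } Y_i=1+\epsilon_iX_i .$$
Put $W_{-1}=0$ and $W_i=Y_0+\dots+Y_i$. By induction, $t_i\le2\sum_{j=-1}^i2^{W_i-W_j}$. So if $i^*$ is the first index which minimises $W_i$ over $-1\le i\le I$, then
\begin{equation}\label{argmin}
t_{i^*}\le2(I+2).
\end{equation}

{\bf (2)} Take $I=\lfloor rk/2\rfloor-1$. By enlarging $C_0$, we may assume that $I$ exceeds a large absolute constant. We have $\P(rX_i\ge s)\le e^{-s}$ for $s\ge0$. The pairs $(X_i,\epsilon_i)$ are independent, and for $i\ge1$,
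$$\E[rY_i]=r-\frac{1-r}2\in\Bigl[-\frac12,-\frac14\Bigr].$$
Chernoff's bound therefore applies with constants independent of $r$. Outside a $\mathcal G$-measurable event of probability at most $Ce^{-cI}$, we have
$$
rW_I<-\frac I5,\qquad\min_{i\le I/4}rW_i>-\frac I5,\qquad\nu_{\lfloor I/4\rfloor}\ge\frac I{20},\qquad s_{I+1}\le\frac{2(I+1)}r\le k .
$$
The first two inequalities give $i^*>I/4$. Thus the $\mathcal G$-measurable time $j^*=s_{i^*+1}-1$ lies in $[1,k]$, and by (\ref{argmin}),
$$|y(j^*)|\le2(I+2)2^{-I/20}.$$
The event $[T'>k]$ requires $|L_{j^*}|>e^{-a'}$. By (\ref{condmean}) and Markov's inequality,
$$\P(T'>k)\le Ce^{-cI}+2e^{a'}(I+2)2^{-I/20},$$
which proves the lemma. \qed

\subsection{Proof of Theorem \ref{regimes}}

For fixed $d\ge2$, and for the infimum over $d$, the estimates follow from Proposition \ref{universal} and Theorems \ref{lower} and \ref{examples}. The statement about $\tau$ follows from (\ref{compare}).

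The case $d=1$ is elementary, and we include it for completeness. The upper bound is given by the simple random walk. For the lower bound, $(Z_k)$ is a non-degenerate centred random walk with steps at most $K=\log4$.

Suppose first that $\E Z_n^+\ge\sqrt n$. Kac's formula $\E\max_{0\le k\le n}Z_k=\sum_{k=1}^n\E Z_k^+/k$ (see \cite{Spitzer}) and time reversal give
$$
\frac1{\sqrt n}\le\frac{\E Z_n^+}n=\E\Bigl(Z_n-\max_{0\le k<n}Z_k\Bigr)^+\le K\,\P(Z_1>0,\dots,Z_n>0)\le K\,\P(T_a>n).
$$

Otherwise $\E Z_n^-<\sqrt n$, and Doob's inequality gives $\P(\min_{k\le n}Z_k>-2\sqrt n)\ge1/2$. By Wald's identity, the walk enters $[2\sqrt n,\infty)$ before time $T_a$ with probability at least $a/(a+K+2\sqrt n)$. The strong Markov property then yields
$$\P(T_a>n)\ge\frac a{2(a+K+2\sqrt n)} .$$
\qed

\section{On hypotheses P1--P5 and the other assumptions}

\subsection{Proof of Lemma \ref{perturb}}

Write $\gamma_0=\gamma_{\mu_0}$ and $T=T_{a+1}$. Under $\mu_0$, Lemma \ref{wald} gives
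$$\gamma_0\,\E[T\wedge n]\le\E Z_{T\wedge n}\le n(\log3)\,\P(T>n).$$
Proposition \ref{universal} gives $\E[T\wedge n]\ge\sqrt n/(1+\log3)$. Hence
$$\gamma_0\le3\sqrt n\,\P(T>n)\le\tfrac14<\log\tfrac43 .$$

For $\varepsilon>0$, let $\gamma_\varepsilon$ be the exponent of the matrices $g+\varepsilon{\bf 1}{\bf 1}^T$. It is at least $\gamma_0$. It is also an infimum of continuous functions of $\varepsilon\ge0$, so $\gamma_\varepsilon\to\gamma_0$ as $\varepsilon\to0$. For small $\varepsilon$ we thus have $e^{-\gamma_\varepsilon}\in[3/4,1]$. We set
$$\tilde g=e^{-\gamma_\varepsilon}\bigl(g+\varepsilon{\bf 1}{\bf 1}^T\bigr).$$
Then $v(\tilde g)\ge\frac34v(g)$, and $|\tilde g|\le4$ if $\varepsilon\le1/d$.

The law $\mu$ of $\tilde g$ has finite support in $\mathring S$, which gives P1 and P3. Hypothesis P4 holds by the normalisation. Some matrix of the support has $v(\tilde g)\ge3/2$, which gives P5. Under the powers of this matrix, every non-zero vector of $\mathcal C$ has an unbounded orbit, which gives P2.

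Finally, there are finitely many products of at most $n$ matrices from the support of $\mu_0$. For small $\varepsilon$, each of those with norm at most $e^{-a-1}$ is changed into a product with norm at most $e^{-a}$. Hence $\P_\mu(T_a>n)\le\P_{\mu_0}(T_{a+1}>n)$. \qed

\subsection{On the starting point and the moment condition}

The restriction on $x$ in Theorem \ref{regimes} is necessary, except possibly for the boundary case $b(x,a)=0$. Suppose that $b(x,a)<0$. Let $g$ be the diagonal matrix with entry $1$ at a smallest coordinate of $x$ and entries $1/2$ elsewhere. Then $a+\log|g^{k_0}x|<0$ for some $k_0$. The law $(1-\eta)\delta_g+\eta\delta_{2I}$ has exponent $\eta\log2$. For small $\eta$, the perturbation of Section 5.1 turns it into a law of $\mathcal M_d$ with $\P_{x,a}(\tau>k_0)\le k_0\eta$. The infimum over $\mathcal M_d$ is therefore $0$ for all $n\ge k_0$.

The fourth moment in Theorem \ref{lower} cannot be replaced by the second one, even when $d=1$. For $n\ge2$, let $\log g$ equal $a(n^2-1)/n$ with probability $n^{-2}$ and $-a/n$ otherwise. Then $\gamma_\mu=0$ and $\E\xi^2\le a^2$, while $\P(T_a>n)\le1/n$.

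\end{document}
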